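# Optimal Convergence Rates of the Gradient Method with an Adaptive Momentum Coefficient for Each Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method with momentum is studied when the learning rate is constant and each weight has its own adaptive momentum coefficient. A deterministic rule is given that attains Nesterov's optimal rates, up to constants independent of the dimension, on smooth convex and smooth strongly convex functions. Its coefficients may exceed one, but stay within an arbitrarily small prescribed distance of a fixed schedule. The dependence on this distance is determined in the strongly convex case. Suppose that the condition number is $\kappa\ge100$ and that all coefficients lie within $\varepsilon\le1$ of a constant in $[0,1]$. Then the best dimension-free convergence factor of a deterministic rule is $\exp(-\Theta(1/\kappa+\sqrt{\varepsilon/\kappa}))$.

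*Mathematics subject classification:* 90C25, 65K05, 68T05.

*Key words:* Gradient method, Adaptive momentum, Heavy-ball method, Acceleration, Lower bound.

## 1. Introduction

The gradient method with momentum, or heavy-ball method, forms each weight increment from the current gradient and the preceding increment. Polyak [12] showed that on a quadratic function with condition number $\kappa$ it needs $O(\sqrt\kappa)$ steps per digit of accuracy, against $O(\kappa)$ without momentum.

Wu, Zhang, Li, Li and Liu [14] study this method for back-propagation (BP) networks. They keep the learning rate constant and give each neuron a separate, adaptively chosen momentum coefficient, in order to make learning faster and more stable. They prove convergence under boundedness assumptions, but obtain no rate. This leaves the question of how much speed separate adaptive coefficients can provide.

For one common coefficient, serious obstacles are known. Ghadimi et al. [2] prove global convergence on smooth convex functions, at rates of the same order as the plain gradient method. Lessard et al. [6] find a strongly convex function on which Polyak's parameters lead to a cycle. Goujaud et al. [3] prove that no constant parameters give a worst-case factor better than $1-O(1/\kappa)$, and Hernanz [5] finds the sharp constant. Ma and Zhang [9] treat predetermined nonnegative learning rates and coefficients in $[0,1)$. They show that the worst-case convex error after $k$ steps is then at least of order $k^{-(1+\sqrt5)/2}/\log k$.

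In the positive direction, acceleration is possible with additional bounds on higher derivatives [16]. Without such bounds, the best rate known to us is the $O(k^{-3/2})$ of He and Zhang [4], which uses random learning rates and unbounded random coefficients. The optimal orders $O(k^{-2})$ and $1-\Theta(1/\sqrt\kappa)$ are reached by Nesterov's method [11], which evaluates the gradient at an extrapolated point.

The aim of this paper is to show that the heavy-ball iteration itself reaches the optimal orders once the idea of [14] is carried from neurons to single weights. The learning rate is constant, and the coefficient of a weight is computed from that weight's own past increments. We also determine how much adaptivity is needed. When the coefficients may move within a distance $\varepsilon$ of a constant, the best deterministic rule needs
$$\Theta\big(\min\{\kappa,\sqrt{\kappa/\varepsilon}\}\big)$$
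steps per digit, asymptotically and uniformly in the dimension. At $\varepsilon=0$ this is the order found in [3]. For every fixed $\varepsilon>0$ it is Nesterov's order.

Our rule attaches a light damper to each weight. Passive damping also motivates aggregated momentum [8], and the damping of fast oscillations is the purpose of the Hessian term in [1]. Coordinatewise changes of the momentum term appear in [7, 15]. The difficulty here is that the damper can act only through a nearly constant multiplier of the last increment, so it has no effect when that increment vanishes. Lemma 4.2 overcomes this difficulty. The Lyapunov function is of the usual type [13]. The lower bound uses the resisting oracle principle [10] and Nesterov's tridiagonal quadratic [11], and its unstable orbit was suggested by the cycles of [3].

The paper is arranged as follows. Section 2 gives the rule and the two theorems, Section 3 illustrates them, and Section 4 contains the proofs.

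## 2. The Method and Its Convergence

Let $E:R^d\to R$ be a differentiable error function of the weight vector $w$, and let $\|\cdot\|$ be the Euclidean norm. Write
$$\Delta^k=w^k-w^{k-1},\qquad p^k=\nabla E(w^k).$$
Starting from an arbitrary $w^0=w^1$, the weights are updated by
$$\Delta_i^{k+1}=\gamma_{k,i}\Delta_i^k-\eta p_i^k,\qquad i=1,\dots,d,\quad k=1,2,\dots. \tag{2.1}$$
This is iteration (2.12) of [14], except that each group of weights sharing a coefficient now consists of one weight.

We shall use the following assumptions.

**(A1)** $E$ is bounded below and $\nabla E$ is $L$-Lipschitz, with $L>0$. We denote by $\ell\in[0,L]$ a number for which $E+\frac\ell2\|\cdot\|^2$ is convex. The value $\ell=L$ is always allowed.

**(A2)** $E$ is convex and has a minimizer $w^*$.

**(A3)** $E$ is $\mu$-strongly convex, with $\mu>0$ and minimizer $w^*$. We write $\kappa=L/\mu$.

Fix any integer $M\ge1000$, and take
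$$\tau=\frac{250}{M^2},\qquad \eta=\frac1{400M^2L}=\frac{10^{-5}\tau}{L},\qquad 0<\theta_k\le\frac1{20M}\quad(k\ge0). \tag{2.2}$$
Each weight stores one extra number $a_i^k$, a clipped running average of its increments, with $a_i^1=0$. Put $\operatorname{sat}(t)=\max\{-1,\min\{1,t\}\}$ and
$$s_{k,i}=\begin{cases}\operatorname{sat}(1-a_i^k/\Delta_i^k)&\text{if }\Delta_i^k\ne0,\\0&\text{otherwise.}\end{cases} \tag{2.3}$$
The rule is
$$\gamma_{k,i}=1-5\theta_k-\tau s_{k,i},\qquad a_i^{k+1}=(1-\theta_k)a_i^k+\frac1M s_{k,i}\Delta_i^k. \tag{2.4}$$
A step costs one gradient and $O(d)$ operations. The coefficients are positive and lie within $\tau$ of $1-5\theta_k$. Taking $M$ large makes $\tau$ as small as desired.

**Remark 2.1.** A restriction on the coefficients is essential to the question. With arbitrary real $\gamma_{k,i}$, iteration (2.1) can imitate any method as long as no $\Delta_i^k$ vanishes. Imitating Nesterov's method would require $\gamma_{k,i}=\beta\,[1-\eta(p_i^k-p_i^{k-1})/\Delta_i^k]$, which can be undefined, negative or arbitrarily large.

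**Theorem 2.1.** *Assume (A1), and let $w^k$ be generated by (2.1)–(2.4).*

*(a) If (A2) holds and $\theta_k=1/(k+20M)$, then for all $k\ge1$,*
$$E(w^k)-E(w^*)\le\frac{8\|w^1-w^*\|^2}{\eta k^2}. \tag{2.5}$$

*(b) If (A3) holds and $\theta_k=\sqrt{\eta\mu/8}$, then for all $k\ge1$,*
$$E(w^k)-E(w^*)\le8L\|w^1-w^*\|^2\big(1-\sqrt{\eta\mu/8}\big)^k. \tag{2.6}$$

*(c) Without convexity, if $\theta_k=\theta$ is constant and $\eta\ell\le3\theta$, then $E(w^k)$ converges and*
$$\sum_{k=1}^\infty\|\nabla E(w^k)\|^2\le\frac5\eta\big(E(w^1)-\inf E\big). \tag{2.7}$$

We next compare (2.4) with all other deterministic rules. Fix $\mu$, $L$ and $\varepsilon\in[0,1]$. An *$\varepsilon$-rule* consists of a learning rate $\eta>0$, a number $\beta\in[0,1]$, and a deterministic procedure that chooses
$$\gamma_{k,i}\in[\beta-\varepsilon,\beta+\varepsilon]$$
from the whole history $(w^j,E(w^j),\nabla E(w^j))_{j\le k}$. All three may depend on $\mu$, $L$ and $\varepsilon$. The procedure may also depend on $d$, and its memory and computing time are unlimited.

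The rule *has exponent* $\omega\ge0$ if there is a constant $K$ such that
$$\|w^k-w^*\|\le Ke^{-\omega k}\|w^1-w^*\| \tag{2.8}$$
for all $d$, all $E$ satisfying (A1) and (A3), all $w^0=w^1$ and all $k\ge1$. Let $\omega^*$ be the supremum of the exponents of all $\varepsilon$-rules.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge100$ and $0\le\varepsilon\le1$,*
$$c\Big(\frac1\kappa+\sqrt{\frac\varepsilon\kappa}\Big)\le\omega^*\le C\Big(\frac1\kappa+\sqrt{\frac\varepsilon\kappa}\Big). \tag{2.9}$$
*The left-hand bound is attained by the plain gradient method or by the rule (2.4).*

**Remark 2.2.** The accelerated rates require convexity. For the network with a hidden layer in [14], part (c) applies as follows. Let the activation be $C^2$ and bounded together with its first two derivatives, and fix a ball for the output weights. Compose these weights with a smooth compactly supported map that is the identity near the ball. The modified error satisfies (A1) for some $L$. With this $L$ and $\ell=L$, every run whose output weights stay in the ball has convergent error and vanishing gradient.

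**Remark 2.3.** The coefficients (2.4) can exceed one, by less than $\tau$. We do not settle whether the optimal orders can be reached with $\gamma_{k,i}\le1$, or with one coefficient per neuron. The upper bound in (2.9) is claimed only for deterministic rules.

## 3. Illustration

The constants in (2.2) were chosen to keep the proofs simple. They are not proposed for practical training, and no numerical experiments are reported. The behavior of the rule can be seen directly from one weight, with $\theta_k=\theta$.

Suppose that the increments of this weight have a constant value $\Delta\ne0$. The equilibrium of the average is then $a=\Delta/(1+M\theta)$, and the coefficient there is at least $1-5.25\theta$. Steady motion therefore keeps nearly all its momentum.

If an increment has the sign opposite to its average, then $s_{k,i}=1$ and the coefficient drops to $1-5\theta-\tau$. If it has the same sign as its average but is smaller in size, the coefficient rises above $1-5\theta$. These corrections cancel exactly in the update of $\Delta^k+\tau Ma^k$. They therefore remove oscillation while preserving the accumulated gradient information.

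Theorem 2.2 gives the following orders for the best number of steps per digit.

| Permitted variation $\varepsilon$ | at most $\kappa^{-1}$ | $\kappa^{-1/2}$ | $\kappa^{-1/3}$ | any fixed $\varepsilon>0$ |
|---|---|---|---|---|
| Steps per digit | $\kappa$ | $\kappa^{3/4}$ | $\kappa^{2/3}$ | $\kappa^{1/2}$ |

In particular, adaptivity improves the order of the plain gradient method exactly when $\varepsilon\kappa\to\infty$.

## 4. Proofs of Theorems 2.1 and 2.2

### 4.1. Useful lemmas

In Sections 4.1 and 4.2, (A1) and (2.1)–(2.4) are in force. We abbreviate
$$\alpha_k=1-\theta_k,\qquad \nu=\tau M\le\tfrac14,\qquad E_k=E(w^k),\qquad q^k=p^k-p^{k-1},$$
$$m_i^k=s_{k,i}\Delta_i^k,\qquad r^k=\eta p^k+4\theta_k\Delta^k+\tau m^k.$$
The iteration becomes
$$\Delta^{k+1}=\alpha_k\Delta^k-r^k,\qquad a^{k+1}=\alpha_ka^k+m^k/M. \tag{4.1}$$
By (2.3), we have $m_i^k(\Delta_i^k-a_i^k)\ge0$ and
$$|m_i^k|=\min\{|\Delta_i^k|,\ |\Delta_i^k-a_i^k|\}. \tag{4.2}$$
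Hence $D_k=m^k\cdot(\Delta^k-a^k)$ satisfies
$$D_k\ge\|m^k\|^2,\qquad a^k\cdot\Delta^k\le2\|\Delta^k\|^2+D_k. \tag{4.3}$$
For the second inequality, note that $a\Delta\le\Delta^2+|\Delta-a||\Delta|$ in each coordinate. The last product is at most $\Delta^2$ if $|\Delta-a|\le|\Delta|$, and equals $m(\Delta-a)$ otherwise.

Define the kinetic energy and the dissipation by
$$T_k=\frac12\|\Delta^k\|^2+\frac\nu2\|a^k\|^2,\qquad G_k=\frac{4\tau}5\|m^k\|^2+\frac{\theta_k}2\|\Delta^k\|^2+\frac\eta{10L}\|q^k\|^2.$$

**Lemma 4.1.** *For every $k\ge1$,*
$$\begin{aligned}T_{k+1}+\alpha_k\eta E_k\le{}&\alpha_k^2T_k+\alpha_k\eta E_{k-1}-G_k+\tfrac12\|r^k\|^2\\&-\alpha_k\Big[(3\theta_k-\eta\ell)\|\Delta^k\|^2+\frac\tau{10}D_k\Big].\end{aligned} \tag{4.4}$$

*Proof.* Expanding the squares in (4.1) and using $\nu/M=\tau$ gives
$$T_{k+1}=\alpha_k^2T_k-\alpha_k\big[\eta\,p^k\cdot\Delta^k+4\theta_k\|\Delta^k\|^2+\tau D_k\big]+\frac12\|r^k\|^2+\frac\tau{2M}\|m^k\|^2. \tag{4.5}$$
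A convex function $F$ with $L'$-Lipschitz gradient satisfies [11, Theorem 2.1.5]
$$F(y)\ge F(x)+\nabla F(x)\cdot(y-x)+\frac1{2L'}\|\nabla F(y)-\nabla F(x)\|^2.$$
Take $F=E+\frac\ell2\|\cdot\|^2$, $L'=2L$, $x=w^k$ and $y=w^{k-1}$. Then
$$\begin{aligned}p^k\cdot\Delta^k&\ge E_k-E_{k-1}-\frac\ell2\|\Delta^k\|^2+\frac1{4L}\|q^k+\ell\Delta^k\|^2\\&\ge E_k-E_{k-1}-\ell\|\Delta^k\|^2+\frac1{8L}\|q^k\|^2.\end{aligned}$$
Insert this in (4.5). Since $\alpha_k\ge0.99$ and $D_k\ge\|m^k\|^2$,
$$\alpha_k\Big[\theta_k\|\Delta^k\|^2+\frac{9\tau}{10}D_k+\frac\eta{8L}\|q^k\|^2\Big]-\frac\tau{2M}\|m^k\|^2\ge G_k,$$
and (4.4) follows. □

The term $\frac12\|r^k\|^2$ in (4.4) is the possible source of instability. The next lemma shows that the dissipation outweighs it after summation, up to an initial term.

**Lemma 4.2.** *Let $\alpha_k^2\le\rho_k\le1$ and $\Lambda_k=(\rho_1\cdots\rho_k)^{-1}$. For $N\ge1$ and a sequence of vectors $y=(y^k)$, put $\|y\|_N^2=\sum_{k=1}^N\Lambda_k\|y^k\|^2$. Then*
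$$\frac12\max\big\{\|r\|_N^2,\ \eta^2\|p\|_N^2\big\}\le\frac23\sum_{k=1}^N\Lambda_kG_k+8M\eta^2\|p^1\|^2. \tag{4.6}$$

*Proof.* By (2.2), a product of at most $2M$ of the numbers $\alpha_t$ lies in $[0.9,1]$. Fix a coordinate and omit its index.

Let $k>2M$. By (4.2), at each of the three times $t=k-2M,\ k-M,\ k$, the number $|m^t|$ equals $|\Delta^t|$ or $|\Delta^t-a^t|$. One of these two alternatives occurs twice. So for one of the sequences $y=\Delta$ and $y=\Delta-a$, and for two of these times $j<j'$,
$$|y^j|=|m^j|,\qquad|y^{j'}|=|m^{j'}|.$$
By (4.1), this sequence satisfies
$$y^{t+1}=\alpha_ty^t-\eta p^t-4\theta_t\Delta^t-b\,m^t,$$
where $b=\tau$ or $b=\tau+1/M$. In both cases $b\le5/(4M)$. Iterating from $j$ to $j'$, with $\pi_t=\prod_{t<n<j'}\alpha_n\in[0.9,1]$, we obtain
$$\eta\Big|\sum_{t=j}^{j'-1}\pi_tp^t\Big|\le|m^j|+|m^{j'}|+\sum_{t=j}^{j'-1}\Big(4\theta_t|\Delta^t|+\frac5{4M}|m^t|\Big).$$
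The weights $\pi_t$ sum to at least $0.9M$. Each $p^t$ on the left differs from $p^k$ by at most $\sum_{n=0}^{2M-1}|q^{k-n}|$. Therefore
$$\begin{aligned}\eta|p^k|\le{}&\frac1{0.9M}\Big[|m^k|+|m^{k-M}|+|m^{k-2M}|+\sum_{n=1}^{2M}\Big(4\theta_{k-n}|\Delta^{k-n}|+\frac5{4M}|m^{k-n}|\Big)\Big]\\&+\eta\sum_{n=0}^{2M-1}|q^{k-n}|+\eta|p^1|\,\mathbf 1_{\{k\le2M\}}.\end{aligned} \tag{4.7}$$
If terms with nonpositive time index are read as zero, (4.7) also holds for $1\le k\le2M$, because then $|p^k|\le|p^1|+\sum_{t=1}^k|q^t|$.

Delaying a sequence by at most $2M$ steps multiplies $\|\cdot\|_N$ by at most $1/0.9$. Also, $\Lambda_k\le0.9^{-2}$ for $k\le2M$. Minkowski's inequality, applied to (4.7) over all times and coordinates, gives
$$\eta\|p\|_N\le\frac7M\|m\|_N+10\|\theta\Delta\|_N+3M\eta\|q\|_N+2\sqrt M\,\eta\|p^1\|.$$
By the definition of $r^k$, the same bound holds for $\|r\|_N$ with $7$ and $10$ replaced by $8$ and $14$. The left side of (4.6) is thus at most
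$$\frac{128}{M^2}\|m\|_N^2+392\|\theta\Delta\|_N^2+18M^2\eta^2\|q\|_N^2+8M\eta^2\|p^1\|^2.$$
Now (4.6) follows from $4\tau/5=200/M^2$, $\ 392\theta_k\le1/3$ and $\eta/(10L)=40M^2\eta^2$. □

### 4.2. Proof of Theorem 2.1

We prove (a) and (b) together, with $\ell=0$. Both choices of $\theta_k$ satisfy (2.2). Put
$$e_k=E_k-E(w^*),\qquad x^k=w^{k-1}-w^*,\qquad u^k=\Delta^k+\nu a^k.$$
The terms containing $m^k$ cancel when (4.1) is used to update $u^k$:
$$u^{k+1}=\alpha_ku^k-4\theta_k\Delta^k-\eta p^k. \tag{4.8}$$
Define
$$W_k=2\theta_{k-1}\,u^k\cdot x^k+4\theta_{k-1}^2\|x^k\|^2,\qquad \Phi_k=T_k+W_k+(1+\theta_{k-1})\eta e_{k-1}.$$
We have $W_k\ge-\frac14\|u^k\|^2$ and $\|u^k\|^2\le2(1+\nu)T_k$. Hence
$$\Phi_k\ge\eta e_{k-1}. \tag{4.9}$$
From (4.8) and $x^{k+1}=x^k+\Delta^k$,
$$\begin{aligned}W_{k+1}={}&\big[2\theta_k\alpha_k\,u^k\cdot x^k+4\theta_k^2\|x^k\|^2\big]-4\theta_k^2\|\Delta^k\|^2\\&+2\theta_k\alpha_k\,u^k\cdot\Delta^k-2\theta_k\eta\,p^k\cdot x^{k+1}.\end{aligned} \tag{4.10}$$
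By (4.3), together with $\nu\le1/4$ and $2\theta_k\nu\le\tau/10$,
$$2\theta_k\,u^k\cdot\Delta^k\le3\theta_k\|\Delta^k\|^2+\frac\tau{10}D_k.$$

In case (a), set $\rho_k=\alpha_k^2$. Since $\theta_k=\alpha_k\theta_{k-1}$, the bracket in (4.10) equals $\rho_kW_k$. Convexity gives $p^k\cdot x^{k+1}\ge e_k$.

In case (b), write $\theta=\theta_k$ and set $\rho_k=\alpha_k$. The bracket equals $\rho_kW_k+4\theta^3\|x^k\|^2$, and
$$4\theta^3\|x^k\|^2\le8\theta^3\|x^{k+1}\|^2+8\theta^3\|\Delta^k\|^2\le\theta\eta\mu\|x^{k+1}\|^2+4\theta^2\|\Delta^k\|^2.$$
Strong convexity gives $p^k\cdot x^{k+1}\ge e_k+\frac\mu2\|x^{k+1}\|^2$.

In both cases, therefore,
$$W_{k+1}+2\theta_k\eta e_k\le\rho_kW_k+\alpha_k\Big[3\theta_k\|\Delta^k\|^2+\frac\tau{10}D_k\Big]. \tag{4.11}$$
We also have $\alpha_k^2\le\rho_k$ and $\alpha_k\le\rho_k(1+\theta_{k-1})$, with equality in case (a). Adding (4.4) and (4.11) yields
$$\Phi_{k+1}\le\rho_k\Phi_k-G_k+\tfrac12\|r^k\|^2. \tag{4.12}$$
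Multiply by $\Lambda_k$ and sum over $k=1,\dots,N$. Lemma 4.2 and (4.9) give
$$\Lambda_N\eta e_N\le\Phi_1+8M\eta^2\|p^1\|^2.$$

Let $B=\|w^1-w^*\|$. Since $T_1=0$ and $u^1=0$, the right side is at most
$$\big(4\theta_0^2+\eta L+8M\eta^2L^2\big)B^2\le\frac{B^2}{50M^2}=8\eta LB^2.$$
Thus $e_N\le8LB^2/\Lambda_N$. In case (b) this is (2.6). In case (a),
$$\Lambda_N=\Big(\frac{N+20M}{20M}\Big)^2\ge\eta LN^2,$$
which gives (2.5).

For (c), put $H=E(w^1)-\inf E$ and $\rho_k=1$, and use instead
$$\Phi_k=T_k+(1-\theta)\eta(E_{k-1}-\inf E)\ge0.$$
Since $\eta\ell\le3\theta$, Lemma 4.1 again gives (4.12). By (A1), $\|p^1\|^2\le2LH$, so $8M\eta^2\|p^1\|^2\le\eta H/10$. Summing (4.12) and using (4.6), we find
$$\frac13\sum_{k=1}^\infty G_k\le1.1\,\eta H.$$
A second use of (4.6) proves (2.7) and shows that $\sum_k\|r^k\|^2<\infty$. By (4.12), the nonnegative sequence $\Phi_k$ then converges.

Finally, $G_k\to0$ gives $\Delta^k\to0$ and $m^k\to0$. Then $a^k\to0$ by (4.1), because $\theta>0$. Hence $T_k\to0$ and $E_k$ converges. □

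### 4.3. Lemmas on arbitrary rules

From now on, $\kappa\ge100$, and $\eta$ and $\beta$ belong to an arbitrary $\varepsilon$-rule. Put
$$\delta=1-\beta+\varepsilon,$$
so that $|\gamma_{k,i}-1|\le\delta$ and $|\gamma_{k,i}|\le1+\varepsilon$.

We need one elementary estimate. The number
$$c_*=\inf_{b\ge0}\|\cos b\xi\|_{L^2(2,3)}$$
is positive. Indeed, this norm in the variable $\xi$ is a continuous positive function of $b$ and tends to $1/\sqrt2$ as $b\to\infty$.

**Lemma 4.3.** *Let $0<\phi\le1$, $b'\ge0$, $b\ge b'+\phi$ and $\varrho\in R$. Then $F(\xi)=\cos b\xi-\varrho\cos b'\xi$ satisfies*
$$\|F\|_{L^2(1,4)}\ge\frac{c_*}{10}\,\phi\min\{1,b\}.$$

*Proof.* For $x\in[0,1]$,
$$F(\xi+x)+F(\xi-x)-2\cos(b'x)F(\xi)=2(\cos bx-\cos b'x)\cos b\xi.$$
Take norms on $(2,3)$. With $S=(b+b')/2$ and $U=(b-b')/2\in[\phi/2,S]$, this gives
$$\|F\|_{L^2(1,4)}\ge c_*|\sin Sx\,\sin Ux|.$$

If $S\le\pi/2$, take $x=1$. The product of sines is at least $4SU/\pi^2\ge b\phi/10$.

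If $S>\pi/2$, put $x_0=\min\{1,\pi/(2U)\}\ge\pi/(2S)$. Let $x$ be the largest odd multiple of $\pi/(2S)$ not exceeding $x_0$. Then $x\ge x_0/3$, so $\phi/6\le Ux\le\pi/2$. Also $|\sin Sx|=1$. The absolute value of the product is at least $\phi/(3\pi)\ge\phi/10$. □

**Lemma 4.4.** *There is an absolute constant $C_1$ such that every $\varepsilon$-rule having an exponent $\omega\ge0$ satisfies $\eta L<C_1\delta$.*

*Proof.* If $\eta L\ge7$, take $E(w)=Lw^2/2$ on $R$ and $w^0=w^1=1$. By induction,
$$|w^{k+1}|\ge4|w^k|-2|w^{k-1}|\ge2|w^k|,$$
which contradicts (2.8). So $\eta L<7$. Put
$$\phi=\sqrt{\eta L/20}<0.6,\qquad\sigma=c_1\phi^2,$$
where the absolute constant $c_1\in(0,1/10]$ is fixed below. We suppose that $\delta\le\sigma$ and derive a contradiction. This proves the lemma with $C_1=20/c_1$.

*Step 1: a growing orbit whose points are separated.* Fix $N\ge1$. For $i=1,\dots,d$, let $\xi_i=1+3i/d$. Put $t_k=k-\frac12$ and
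$$y_i^k=d^{-1/2}\cosh(\sigma t_k)\cos(\xi_i\phi t_k)\quad(k\ge0),\qquad h_k=\phi\min\{1,\phi t_k\}\cosh(\sigma t_k)\quad(k\ge1).$$
Then $y^0=y^1$, and $h_k$ is increasing.

The squared norms of $y^k$ and $y^k-y^j$ are Riemann sums for averages over $(1,4)$. Let $c_0=c_*/20$. By Lemma 4.3, we can choose $d$ so large that
$$\|y^k-y^j\|\ge c_0h_k\quad(1\le j<k\le N),\qquad\|y^k\|\ge c_0\cosh(\sigma t_k)\quad(1\le k\le N). \tag{4.13}$$

Let $A$ be the diagonal matrix with
$$\eta A_{ii}=2-2\cosh\sigma\,\cos(\xi_i\phi).$$
We have $0.97\phi^2\le2-2\cos(\xi_i\phi)\le16\phi^2$ and $2(\cosh\sigma-1)\le0.01\phi^2$. Hence
$$0.04L\le A_{ii}\le0.9L. \tag{4.14}$$
By the addition formulas, the $i$th component of $y^{k+1}-2y^k+y^{k-1}+\eta Ay^k$ is
$$-2d^{-1/2}\sinh\sigma\,\sinh(\sigma t_k)\,\sin(\xi_i\phi)\,\sin(\xi_i\phi t_k).$$
Using $\sinh x\le\min\{1,x\}\cosh x$ for $x\ge0$, and $\sigma\le\phi$, we obtain
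$$\|y^{k+1}-2y^k+y^{k-1}+\eta Ay^k\|\le9\sigma h_k,\qquad\|y^k-y^{k-1}\|\le17h_k. \tag{4.15}$$
The second bound follows by differentiating $\cosh(\sigma t)\cos(\xi_i\phi t)$ on $|t|\le t_k$.

*Step 2: forcing the rule to follow this orbit.* Start at $w^0=w^1=y^1$. For $k=1,\dots,N$, report to the rule the value $\frac12w^k\cdot Aw^k$ and the gradient $p^k$ defined by
$$\eta p^k=2w^k-w^{k-1}-y^{k+1}. \tag{4.16}$$
The report at $w^0$ is the same as at $w^1$. Whatever coefficients the rule chooses, the deviation $z^k=w^k-y^k$ satisfies
$$z_i^{k+1}=(\gamma_{k,i}-1)\Delta_i^k,\qquad z^0=z^1=0.$$
It follows by induction that $\|z^k\|\le34\delta h_k$. Indeed, (4.15) and $\delta\le1/4$ give
$$\|z^{k+1}\|\le\delta(17+68\delta)h_k\le34\delta h_{k+1}.$$

Put $f^k=p^k-Aw^k$. Then
$$\eta f^k=-(y^{k+1}-2y^k+y^{k-1}+\eta Ay^k)+(2I-\eta A)z^k-z^{k-1}.$$
Since $\|2I-\eta A\|\le3$ and $\delta\le\sigma$,
$$\|f^k\|\le\frac{145\sigma}\eta h_k\le8c_1Lh_k. \tag{4.17}$$

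*Step 3: one function produces all these reports.* Require $c_1\le c_0/136$. Since $\delta\le c_1$, the bounds (4.13) hold for $w^k$ in place of $y^k$, with $c_0/2$ in place of $c_0$. The open balls with centers $w^k$ and radii $R_k=c_0h_k/4$, for $1\le k\le N$, are therefore disjoint and avoid the origin.

Fix a smooth function $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define
$$E(w)=\frac12w\cdot Aw+\sum_{k=1}^N\big(f^k\cdot(w-w^k)\big)\,\chi\Big(\frac{\|w-w^k\|^2}{R_k^2}\Big).$$
This function has exactly the reported values and gradients, and $\nabla E(0)=0$.

Let $C_0=6\|\chi'\|_\infty+4\|\chi''\|_\infty$. By (4.17), the Hessian of the $k$th summand has norm at most
$$C_0\|f^k\|/R_k\le32C_0c_1L/c_0.$$
Choose $c_1$ so small that this is at most $0.03L$. The supports are disjoint, so (4.14) shows that all eigenvalues of $\nabla^2E$ lie in $[L/100,L]$. Thus (A1) and (A3) hold, with $w^*=0$.

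The rule is deterministic, so it generates precisely $w^1,\dots,w^N$ when applied to this $E$. But $\|w^1\|\le2$, whereas $\|w^N\|\ge\frac{c_0}2\cosh(\sigma t_N)$. For large $N$ this contradicts (2.8). □

The next lemma shows that coefficients slightly above one cannot compensate for a small learning rate.

**Lemma 4.5.** *If an $\varepsilon$-rule has exponent $\omega$, then*
$$\omega\le\frac{7(2\sqrt{\eta L}+\varepsilon)}{\sqrt\kappa}.$$

*Proof.* Let $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)\ge9/11$. With the convention $w_0=1$, consider
$$E(w)=\frac{L-\mu}8\Big[\sum_{i=1}^d(w_i-w_{i-1})^2+(1-\zeta)w_d^2\Big]+\frac\mu2\|w\|^2.$$
This function satisfies (A1) and (A3). With the further convention $w_{d+1}=\zeta w_d$,
$$\partial_iE(w)=\frac{L-\mu}4(2w_i-w_{i-1}-w_{i+1})+\mu w_i.$$
Hence $w_i^*=\zeta^i$, and $\|w^*\|^2\le(1-\zeta^2)^{-1}$ for every $d$.

Start from $w^0=w^1=0$ in $R^d$, and put
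$$X_k=\max_{0\le i\le d}2^i|w_i^k|,\qquad Y_k=\max_{1\le i\le d}2^i|\Delta_i^k|.$$
Then $X_1=1$ and $Y_1=0$, and (2.1) gives
$$Y_{k+1}\le(1+\varepsilon)Y_k+2\eta LX_k,\qquad X_{k+1}\le X_k+Y_{k+1}.$$
With $v=\sqrt{\eta L}$ and $\lambda=2v+\varepsilon$, it follows that
$$X_{k+1}+\frac{Y_{k+1}}v\le(1+2v+2v^2)X_k+(1+v)(1+\varepsilon)\frac{Y_k}v\le e^\lambda\Big(X_k+\frac{Y_k}v\Big).$$
Thus $|w_i^k|\le2^{-i}e^{\lambda k}$, whatever coefficients are chosen.

Given $k$, take $d=\lceil3(\lambda k+1)\rceil$. Since $2\zeta\ge e^{1/3}$, we have $|w_d^k|\le\zeta^d/2$, and so $\|w^k-w^*\|\ge\zeta^d/2$. Letting $k\to\infty$ in (2.8) gives
$$\omega\le3\lambda\log\frac1\zeta\le\frac{6\lambda}{\sqrt\kappa-1}\le\frac{7\lambda}{\sqrt\kappa}.\qquad\square$$

### 4.4. Proof of Theorem 2.2

The plain gradient method, with $\beta=\gamma_{k,i}=0$ and $\eta=1/L$, is an $\varepsilon$-rule with exponent $1/\kappa$.

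For $\varepsilon>0$, take $M=\lceil1000/\sqrt\varepsilon\rceil$ in Theorem 2.1(b). Then $\tau\le\varepsilon$, so (2.4) is an $\varepsilon$-rule with $\beta=1-5\theta$, where
$$\theta=\frac1{20M\sqrt{8\kappa}}.$$
By (2.6) and strong convexity, it satisfies (2.8) with $K=4\sqrt\kappa$ and $\omega=\theta/2$. Since $M\le2000/\sqrt\varepsilon$, the better of these two methods gives the left-hand bound in (2.9).

Conversely, let an $\varepsilon$-rule have exponent $\omega$. Lemmas 4.4 and 4.5, together with $\varepsilon\le\sqrt\delta$, give
$$\omega\le7\big(2\sqrt{C_1}+1\big)\sqrt{\delta/\kappa}.$$
This proves the right-hand bound if $\delta\le3\varepsilon$ or $\delta\le36C_1/\kappa$.

Suppose that both of these inequalities fail. Then $|\gamma_{k,i}|\le\beta+\varepsilon\le1-\delta/3$. By Lemma 4.4,
$$t:=\frac{6\eta\mu}\delta\le\frac{6C_1}\kappa<\frac\delta6\le\frac13.$$
Apply the rule to $E(w)=\mu w^2/2$ on $R$, from $w^0=w^1=1$. If $|\Delta^k|\le t|w^k|$, which holds for $k=1$, then
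$$|\Delta^{k+1}|\le\Big[\Big(1-\frac\delta3\Big)t+\eta\mu\Big]|w^k|=t\Big(1-\frac\delta6\Big)|w^k|\le t(1-t)|w^k|.$$
It follows that $|w^{k+1}|\ge(1-t)|w^k|$ and $|\Delta^{k+1}|\le t|w^{k+1}|$. By induction, $|w^k|\ge(1-t)^{k-1}$ for all $k\ge1$. Therefore
$$\omega\le-\log(1-t)\le2t\le\frac{12C_1}\kappa.$$
This proves (2.9). □
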